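\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.5cm,nohead]{geometry}
\usepackage{algorithm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathbb M}
\newcommand{\R}{\mathbb R}
\newcommand{\Sep}{\mathcal S}
\newcommand{\Proj}{\mathcal P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Sharp Error Threshold for the Complexity of the\\ Hybrid Proximal Method on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the inexact hybrid proximal point method with a fixed relative error $\sigma\in[0,1)$ for geodesically convex minimization on Hadamard manifolds. Assuming convex separating sets and bounded proximal parameters, Louzeiro, Serra and Vieira proved that it finds an $\epsilon$-critical point in $\mathcal O(\epsilon^{-2})$ iterations. We show that, over the class of Hadamard manifolds, this order is sharp exactly when $\sigma\ge1/\sqrt2$. For each such $\sigma$ and each $N$, we construct a four-dimensional Hadamard manifold, a convex function and $N$ admissible iterations with convex separating sets that attain their bound up to a factor of $4$. For $\sigma<1/\sqrt2$, the same assumptions give complexity $\mathcal O(\epsilon^{-1})$. On Hadamard surfaces and in constant curvature, the complexity is $\mathcal O(\epsilon^{-1})$ for every $\sigma<1$. None of the constants depends on the curvature or the dimension.
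\end{abstract}

\section{Introduction}

Let $f\colon\M\to\R$ be a geodesically convex function on a finite-dimensional Hadamard manifold, and suppose that the problem
\begin{equation}\label{eq:problem}
\min_{p\in\M}f(p)
\end{equation}
has a solution $p^*$. The proximal point method for \eqref{eq:problem} goes back to Ferreira and Oliveira \cite{FO}. Following the Hilbert space method of Solodov and Svaiter \cite{SS}, Louzeiro, Serra and Vieira \cite{LSV} recently introduced an inexact hybrid proximal point method (IHPPM). At iteration $k$, it solves the proximal subproblem with parameter $\mu_k$ up to a fixed relative error $\sigma<1$. This produces a point $q_k$ and a subgradient $v_k\in\partial f(q_k)$. The iterate $p_k$ is then projected onto $\Sep_{q_k,v_k}$, where
\[
\Sep_{q,v}:=\{p\in\M:\ip{v}{\log_qp}\le0\}.
\]
Provided that the sets $\Sep_{q_k,v_k}$ are convex, it is shown in \cite[Section~4.2]{LSV} that
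\begin{equation}\label{eq:LSV}
\min_{k<N}\|v_k\|\le\frac{(\max_{k<N}\mu_k)\,d(p_0,p^*)}{(1-\sigma)\sqrt N}.
\end{equation}

Bounds of order $N^{-1/2}$ are the standard pointwise guarantee for hybrid methods. They were obtained by Monteiro and Svaiter \cite{MS} for the hybrid proximal extragradient method, and in \cite{DFLU} for a method that projects onto horospheres. For monotone operators, this order is already sharp for the exact proximal method \cite{GY}. For convex minimization in Hilbert space, however, the exact method drives the subgradient norm to zero at the rate $N^{-1}$; see \cite{Guler}. One may therefore suspect that \eqref{eq:LSV} reflects only the method of proof. We show that the answer depends on both the tolerance and the geometry.

\begin{enumerate}[label=(\roman*)]
\item \textbf{Sharpness for $\sigma\ge1/\sqrt2$.} For every such $\sigma$ and every $N$, the bound \eqref{eq:LSV} is attained up to a factor of $4$ on a four-dimensional Hadamard manifold (Theorem~\ref{thm:lower}). The proximal parameter is constant, the $N$ separating sets have totally geodesic boundaries, and $f$ is differentiable at the points $q_k$. The manifold and the function depend on $\sigma$ and $N$, and the errors are chosen adversarially within the tolerance.

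\item \textbf{Improvement for $\sigma<1/\sqrt2$.} On every Hadamard manifold, if the separating sets are convex, then
\[
\min_{k<N}\|v_k\|\le\frac{20\,d(p_0,p^*)}{\sqrt{1-2\sigma^2}\,\sum_{k<N}\mu_k^{-1}}
\]
(Theorem~\ref{thm:small}). The order of the factor $(1-2\sigma^2)^{-1/2}$ is optimal (Corollary~\ref{cor:main}).

\item \textbf{Surfaces and constant curvature.} These are the two settings in which \cite{LSV} proves that convexity of the separating sets is automatic. In both, the bound in (ii) holds for every $\sigma<1$, with another constant depending only on $\sigma$ (Theorem~\ref{thm:special}). Thus the slowdown in (i) requires variable curvature and dimension at least three.
\end{enumerate}

Negative curvature is known to increase the oracle complexity of geodesically convex optimization \cite{CB,Cri,Wu}. Those results concern first-order oracles and already apply to hyperbolic space. Our lower bound concerns one specific proximal method, and by (iii) it has no counterpart in hyperbolic space. The construction combines two classical devices: gluing products of surfaces with a line along flat planes, as for graph manifolds and the spaces of Croke and Kleiner \cite{CK}, and the warped products of Bishop and O'Neill \cite{BO}. The upper bounds use a variant of the Pasch--Hausdorff envelope as a Lyapunov function.

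Section~\ref{sec:prelim} collects the tools we need. Section~\ref{sec:method} states the method and proves the upper bounds. Section~\ref{sec:lower} derives the lower bound from a three-dimensional configuration, and Section~\ref{sec:conclusion} concludes. The configuration is built in Appendices~\ref{app:surface} and~\ref{app:three}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Hadamard manifolds}

We write $\gamma_{pq}\colon[0,1]\to\M$ for the geodesic from $p$ to $q$, $[p,q]$ for its image, and $\Proj_C$ for the metric projection onto a closed convex set $C$. The first three facts below are standard; see, e.g., \cite{Bacak} and \cite[Section~2]{LSV}. The fourth is proved in \cite[Appendix~B]{LSV}.

\begin{enumerate}[label=(H\arabic*)]
\item $\|\log_xy-\log_xz\|\le d(y,z)$ for all $x,y,z\in\M$.
\item The distance between two geodesics is a convex function of their common parameter. The distance to a closed convex set is convex, and $\frac12d^2(\cdot,x)$ is $1$-strongly convex.
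\item $\Proj_C$ is nonexpansive, and $d^2(\Proj_C(p),x)\le d^2(p,x)-d^2(p,\Proj_C(p))$ for $x\in C$.
\item $\Sep_{q,v}$ is convex if its boundary $\exp_q(v^\perp)$ is totally geodesic. This is always the case on Hadamard surfaces and in constant curvature.
\end{enumerate}

\subsection{Convex functions with prescribed subgradients}

For a convex function $f$, the relation $v\in\partial f(q)$ means that $f(p)\ge f(q)+\ip v{\log_qp}$ for all $p$. Both convexity and this relation can be checked locally. In particular, if a smooth minorant of $f$ touches $f$ at $q$, then its gradient at $q$ belongs to $\partial f(q)$. A point is \emph{$\epsilon$-critical} if $f$ has a subgradient of norm at most $\epsilon$ there.

\begin{lemma}\label{lem:tools}
\begin{enumerate}[label=(\roman*)]
\item If $C$ is closed and convex, $q\in C\subset\Sep_{q,v}$ and $\|v\|\le1$, then $v$ is a subgradient of $d(\cdot,C)$ at $q$.
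\item If $C$ is compact and convex and $\varphi$ is locally convex near $C$, then some convex function on $\M$ coincides with $\varphi$ near $C$.
\item For $0\le k<N$, let $g_k$ be convex and $v_k\in\partial g_k(q_k)\setminus\{0\}$. Suppose that $g_k(p^*)<0<g_k(q_k)$ for a point $p^*$, and that $g_i(q_k)<g_k(q_k)$ for $i\ne k$. Then there is a convex function $f\ge0$ with $f(p^*)=0$ that is smooth near each $q_k$ and satisfies $\operatorname{grad}f(q_k)=v_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $x\in C$, (H1) gives $d(p,x)\ge\ip v{\log_qp-\log_qx}\ge\ip v{\log_qp}$.

(ii) Choose $\delta>0$ such that the compact set $C'=\{d(\cdot,C)\le2\delta\}$ lies in the open domain of $\varphi$. Let $\psi=\min_{C'}\varphi+B(d(\cdot,C)-\delta)$, with $B$ so large that $\psi>\varphi$ on $\partial C'$. Take $\max\{\varphi,\psi\}$ on $C'$ and $\psi$ elsewhere.

(iii) For small $\delta>0$, adding $\delta\,d(\cdot,q_k)$ to each $g_k$ preserves the hypotheses. Let $f_0$ be the maximum of zero and these new functions. Then $f_0(p^*)=0$ and
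\[
f_0\ge f_0(q_k)+\ip{v_k}{\log_{q_k}\cdot}+\delta\,d(\cdot,q_k).
\]
The convex function $\psi_k=f_0(q_k)+\|v_k\|\bigl(d(\cdot,\exp_{q_k}(-v_k/\|v_k\|))-1\bigr)$ is smooth near $q_k$, where its gradient is $v_k$. Hence $\psi_k<f_0$ on the boundary of every sufficiently small ball centered at $q_k$. Choose such balls disjoint and avoiding $p^*$. On the $k$th ball, replace $f_0$ by $\max\{f_0,\psi_k+\delta'\}$ with $\delta'>0$ small.
\end{proof}

\section{Inexact Hybrid Proximal Point Method}\label{sec:method}

The method of \cite{LSV} is stated in Algorithm~\ref{alg}.

\begin{algorithm}[H]
\begin{footnotesize}
\begin{description}
\item[Step 0.] Fix $p_0\in\M$ and $\sigma\in[0,1)$, and put $k=0$.
\item[Step 1.] Choose $\mu_k>0$, and find $q_k\in\M$ and $v_k\in\partial f(q_k)$ with
\begin{equation}\label{eq:error}
\|\mu_k\log_{q_k}p_k-v_k\|\le\sigma\max\{\mu_kd(q_k,p_k),\|v_k\|\}.
\end{equation}
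Stop if $v_k=0$ or $q_k=p_k$.
\item[Step 2.] Put $p_{k+1}=\Proj_{\Sep_{q_k,v_k}}(p_k)$, increase $k$ by one, and repeat Step~1.
\end{description}
\caption{Inexact Hybrid Proximal Point Method (IHPPM)}\label{alg}
\end{footnotesize}
\end{algorithm}

\begin{definition}
A \emph{run of length $N$} consists of iterations $k=0,\dots,N-1$ of Algorithm~\ref{alg} at which the method does not stop and $\Sep_k:=\Sep_{q_k,v_k}$ is convex.
\end{definition}

The bound \eqref{eq:LSV} is stated in \cite{LSV} for infinite sequences, but its proof uses only the first $N$ iterations. All our results are formulated for runs of finite length. We use the notation
\[
c=\sqrt{1-\sigma^2},\quad\tau=\frac\sigma c,\quad d_k=d(q_k,p_k),\quad w_k=d(q_k,p_{k+1}),\quad h_k=\frac{\ip{v_k}{\log_{q_k}p_k}}{\|v_k\|},\quad t_k=\frac{h_k}{\|v_k\|}.
\]
In arguments about a single iteration, we drop the index $k$ and write $p^+=p_{k+1}$ and $n=v/\|v\|$.

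\begin{lemma}\label{lem:step}
Every iteration of a run has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $cd_k\le h_k\le d(p_k,p_{k+1})$, \ $t_k\ge(1-\sigma)/\mu_k$, and $w_k\le(d_k^2-h_k^2)^{1/2}\le\tau h_k$.
\item If $y\in[p_k,x]\cap\Sep_k$, then $d(p_k,x)-d(p_{k+1},x)\ge h_k^2/(2d(p_k,y))$.
\item If $f(x)\le f(q_k)$, then $x\in\Sep_k$ and
\[
d^2(p_k,x)-d^2(p_{k+1},x)\ge h_k^2+ct_k\bigl(f(q_k)-f(x)\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:error}, the distance between $v$ and $\mu\log_qp$ is at most $\sigma$ times the length of the longer vector. Hence their angle is at most $\arcsin\sigma$, and their inner product is at least $(1-\sigma)\|v\|^2$. This gives the lower bounds on $h$ and $t$. By (H1), $h\le\ip n{\log_qp-\log_qp^+}\le d(p,p^+)$. The bound on $w$ follows from (H3) with $x=q$.

(ii) Put $a=d(p,y)$ and $b=d(y,x)$. By (H3) and (i),
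\begin{equation}\label{eq:ab}
d(p^+,x)\le b+\sqrt{a^2-h^2}\le a+b-\frac{h^2}{2a}.
\end{equation}

(iii) The number $\rho=-\ip n{\log_qx}$ is at least $(f(q)-f(x))/\|v\|\ge0$, so $x\in\Sep$. Let $\lambda=d_k/(d_k+\rho)$ and $y=\gamma_{px}(\lambda)$. By (H2), $d(y,\gamma_{qx}(\lambda))\le(1-\lambda)d_k$. Then (H1) gives $\ip n{\log_qy}\le-\lambda\rho+(1-\lambda)d_k=0$, so $y\in\Sep$. Using \eqref{eq:ab},
\[
d^2(p,x)-d^2(p^+,x)\ge h^2+2b\bigl(a-\sqrt{a^2-h^2}\bigr)\ge h^2\Bigl(1+\frac ba\Bigr)=h^2\Bigl(1+\frac\rho{d_k}\Bigr)\ge h^2+ch\rho.\qedhere
\]
\end{proof}

\subsection{A Lyapunov Function for Algorithm~\ref{alg}}

Fix a run of length $N$, and put $R=d(p_0,p^*)$. By Lemma~\ref{lem:step}(iii), $d(p_k,p^*)$ is decreasing and $\sum_kh_k^2\le R^2$. Since $h_k=t_k\|v_k\|$, this already yields \eqref{eq:LSV}. To exploit the function values as well, take $0<g\le\min_{k<N}\|v_k\|$, so that $h_k\ge gt_k$. For $\kappa\in[0,1)$, define
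\[
\Psi(p):=\min_{x\in\M}\bigl\{f(x)+g\kappa\,d(x,p^*)+g\,d(p,x)\bigr\}\ge f(p^*).
\]
For a given iteration, let $x$ attain the minimum in $\Psi(p)$, and put
\[
\delta=\Psi(p)-\Psi(p^+),\qquad D=d(p,x),\qquad\Delta=f(x)-f(q).
\]

\begin{lemma}\label{lem:envelope}
If $\Delta\le0$, then $\delta\ge c(1-\kappa)g^2t/8$. If $\Delta>0$, then $\Delta+g'D\ge g'h$ for all $g'\in[0,g]$.
\end{lemma}

\begin{proof}
The second assertion follows from $\Delta\ge\ip v{\log_qx}\ge\|v\|(h-D)$. Suppose that $\Delta\le0$. Then $x\in\Sep$, so $D\ge h$. Test the minimum defining $\Psi(p^+)$ at $x$, using Lemma~\ref{lem:step}(iii), and at $q$, using $d(x,q)\le D+d_k$ and $w\le d_k$. This gives
\[
\delta\ge g\,\frac{h^2+ct|\Delta|}{2D}\qquad\text{and}\qquad\delta\ge g\bigl((1-\kappa)D-2d_k\bigr)-|\Delta|.
\]
If $(1-\kappa)D\le4d_k$ or $|\Delta|\ge g(1-\kappa)D/4$, the first inequality proves the claim. Otherwise, the second gives $\delta\ge g(1-\kappa)D/4\ge(1-\kappa)g^2t/4$.
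\end{proof}

The next lemma converts descent into a complexity bound.

\begin{lemma}\label{lem:descent}
Let $0<\vartheta\le1-\sigma$ and $B\ge0$. Suppose that numbers $E_0,\dots,E_N\ge f(p^*)$ satisfy
\[
E_k-E_{k+1}\ge\vartheta g^2t_k\quad\text{and}\quad E_{k+1}\le f(q_k)+gw_k+BgR\qquad(0\le k<N).
\]
Then
\[
g\sum_{k<N}\mu_k^{-1}\le\frac R{1-\sigma}\Bigl(\frac{2B}\vartheta+\sqrt{\frac2{c\vartheta}}\Bigr).
\]
\end{lemma}

\begin{proof}
The hypotheses give $f(q_k)-f(p^*)\ge\vartheta g^2\sum_{i>k}t_i-g\tau h_k-BgR$. Moreover,
\[
h_k^2-c\tau gt_kh_k\ge(1-\sigma)h_k^2\ge\tfrac12c\vartheta g^2t_k^2.
\]
Sum Lemma~\ref{lem:step}(iii) with $x=p^*$ over $k<N$. With $T=\sum_{k<N}t_k$, we obtain
\[
R^2\ge\tfrac12c\vartheta(gT)^2-cBR\,(gT).
\]
It remains to solve for $gT$ and to use $T\ge(1-\sigma)\sum_{k<N}\mu_k^{-1}$.
\end{proof}

\subsection{Iteration Complexity Bounds for Algorithm~\ref{alg}}

Only iterations with $\Delta>0$ can prevent the descent of $\Psi$. They are harmless when $\tau<1$, that is, when $\sigma<1/\sqrt2$.

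\begin{theorem}\label{thm:small}
Let $\sigma<1/\sqrt2$. On any Hadamard manifold, every run of length $N$ satisfies
\[
\min_{k<N}\|v_k\|\le\frac{20\,d(p_0,p^*)}{\sqrt{1-2\sigma^2}\,\sum_{k<N}\mu_k^{-1}}.
\]
\end{theorem}

\begin{proof}
Take $\kappa=0$ and $g=\min_{k<N}\|v_k\|$. We have $\Psi(p^+)\le f(q)+gw$. If $\Delta>0$, Lemma~\ref{lem:envelope} therefore gives
\begin{equation}\label{eq:simple}
\delta\ge\Delta+g(D-w)\ge g(h-w),
\end{equation}
and the right-hand side is at least $(1-\tau)gh\ge(c-\sigma)g^2t$. Thus Lemma~\ref{lem:descent} applies with $E_k=\Psi(p_k)$, $B=0$ and $\vartheta=(c-\sigma)/8$. Finally, $c(c-\sigma)\ge(1-2\sigma^2)/2$ and $4\sqrt2/(1-\sigma)<20$.
\end{proof}

\begin{theorem}\label{thm:special}
For every $\sigma\in[0,1)$ there is a constant $C(\sigma)$ with the following property. If the Hadamard manifold $\M$ has dimension two or constant sectional curvature, then every run of length $N$ satisfies
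\[
\min_{k<N}\|v_k\|\le\frac{C(\sigma)\,d(p_0,p^*)}{\sum_{k<N}\mu_k^{-1}}.
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:small}, we may assume that $\tau\ge1$. In both settings $H=\partial\Sep$ is totally geodesic, and $p^+$ is the foot of the perpendicular from $p$ to $H$.

\medskip\noindent\emph{Case of constant curvature $-K^2$.}
Let $\Lambda=\sinh(y)/y$ with $y=4\operatorname{artanh}(\sigma)/c$. Take $\kappa=0$ and $g=\min_{k<N}\|v_k\|/(48\Lambda\tau^2)$. By Lemmas~\ref{lem:envelope} and~\ref{lem:descent}, it suffices to show that $\delta\ge gh/(12\tau)$ when $\Delta>0$. This follows from \eqref{eq:simple} unless
\[
w>h/2,\qquad D<2w,\qquad\Delta<2gw,
\]
which we now assume.

The triangle $pp^+q$ has a right angle at $p^+$. Its angle at $q$ has cosine at most $\sigma$, because $\log_qp^+\perp v$. Hyperbolic trigonometry gives $\tanh(Kw)\le\sigma\tanh(Kd_k)\le\sigma$. Hence $\exp_q$ is $\Lambda$-Lipschitz on the ball of radius $4w/c$, which is also true when $K=0$. This ball contains $\log_qx$, since $d(q,x)\le d_k+D\le4w/c$.

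Projecting $\log_qx$ onto $\{\ip n\cdot\le0\}$ and applying $\exp_q$, we find $\tilde x\in\Sep$ with
\[
d(x,\tilde x)\le\frac{\Lambda\Delta}{\|v\|}\le\frac w{24\tau^2}\le\frac{h^2}{24w}.
\]
In particular, $d(p,\tilde x)\le3w$. Lemma~\ref{lem:step}(ii), applied with both points equal to $\tilde x$, yields
\[
d(p^+,x)\le D+2d(x,\tilde x)-\frac{h^2}{6w}\le D-\frac h{12\tau}.
\]
Testing $\Psi(p^+)$ at $x$ proves the claim.

\medskip\noindent\emph{Case of dimension two.}
Take $g=\min_{k<N}\|v_k\|$, and define $\kappa$ by $\tau\sqrt{1-\kappa^2}=1/4$. Put $\varepsilon=(1-\kappa)/8$ and $\Lambda=\tau/(\varepsilon c)$. We claim that, if $\Delta>0$, then $\delta\ge-2g\tau h$ and at least one of the following holds:
\begin{equation}\label{eq:alternative}
\text{(a)}\quad\delta\ge\frac{g(1-\kappa)h}2,\qquad\qquad\text{(b)}\quad d(p,p^*)-d(p^+,p^*)\ge\frac h{2(\Lambda+1/c)}.
\end{equation}
Assume this for the moment. Let $E_k=\Psi(p_k)+B_0g\,d(p_k,p^*)$ with $B_0=2(\Lambda+1/c)(2\tau+1)$. Then $E_k-E_{k+1}\ge c(1-\kappa)g^2t_k/8$ at every iteration. Since $d(q_k,p^*)\le R+w_k\le(1+\tau)R$, Lemma~\ref{lem:descent} applies with $B=B_0+1+\tau$ and proves the theorem.

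To prove the claim, note that Lemma~\ref{lem:envelope} and the triangle inequality give
\[
\Psi(p)\ge f(q)+g\kappa\,d(p,p^*)+g(1-\kappa)h.
\]
For $y\in[q,p^*]$ we have $f(y)\le f(q)$, and hence $\Psi(p^+)\le f(q)+g\kappa\,d(p,p^*)+2g\,d(p^+,y)$. Taking $y=q$ shows that $\delta\ge-2g\tau h$. We also obtain (a) unless
\begin{equation}\label{eq:far}
d(p^+,[q,p^*])>2\varepsilon h.
\end{equation}
Assume \eqref{eq:far}; in particular, $w>2\varepsilon h$. Let $r=d(q,p^*)$. If $r\le\Lambda h$, then Lemma~\ref{lem:step}(ii), with both points equal to $p^*$, gives (b). So let $r>\Lambda h\ge w$, and denote by $y(s)$ the point of $[q,p^*]\subset\Sep$ at distance $s$ from $q$.

Suppose first that $d(y(w),H)\ge\varepsilon h$. The function $s\mapsto d(y(s),H)$ is convex and vanishes at $0$, so $d(y(\Lambda h),H)\ge\Lambda\varepsilon h/\tau\ge d_k$. By (H2), the point $\gamma_{pp^*}(\Lambda h/r)$ is within $d_k$ of $y(\Lambda h)$, and so it lies in $\Sep$. Its distance from $p$ is at most $\Lambda h+d_k$. Lemma~\ref{lem:step}(ii) again gives (b).

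Suppose next that $d(y(w),H)<\varepsilon h$. The point $y'=\Proj_H(y(w))$ satisfies $|d(q,y')-w|<\varepsilon h$. By \eqref{eq:far}, $y'$ and $p^+$ lie on opposite sides of $q$ in the geodesic $H$. Put $u=\log_qp^+/w$. Applying (H1) to $y(w)$ and $y'$, we get
\[
\log_qp^*=-r(\cos\phi\,u+\sin\phi\,n),\qquad0\le\phi<\pi/2,\qquad w\sin\phi<\varepsilon h.
\]
The angle at $q$ of the right triangle $pp^+q$ is not obtuse. Hence $\log_qp=w'u+hn$ with $w'=(d_k^2-h^2)^{1/2}\ge w$.

Define $\chi\in(0,\pi/2)$ by $\cos\chi=\kappa\cos\phi$, and put $X=\log_qx$. We have $0\le\sin\chi-\kappa\sin\phi\le1$ and $\Delta\ge\max\{0,\ip vX\}$. Together with (H1), this gives
\begin{align*}
\Delta&\ge g(\sin\chi-\kappa\sin\phi)\ip nX,\\
d(x,p^*)&\ge r+\ip{\cos\phi\,u+\sin\phi\,n}X,\\
D&\ge\ip{\cos\chi\,u+\sin\chi\,n}{\log_qp-X}.
\end{align*}
Add these inequalities with weights $1$, $g\kappa$ and $g$. The terms in $X$ cancel, so
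\[
\Psi(p)\ge f(q)+g\kappa r+g(w\cos\chi+h\sin\chi).
\]
Since $\Psi(p^+)\le f(q)+g\kappa r+gw$, it follows that $\delta\ge g\sin\chi\,(h-w\sin\chi)$. Finally, $1-\kappa\le\sin\chi\le\sqrt{1-\kappa^2}+\sin\phi$, so that $w\sin\chi\le h/2$. This proves (a).
\end{proof}

\section{Lower Complexity Bounds for Algorithm~\ref{alg}}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\sigma\in(0,1)$, $N\ge1$ and $\mu,R>0$, and put $\zeta=\min\{1,2\sigma^2\}$. There exist a four-dimensional Hadamard manifold $\M$, a convex function $f\colon\M\to\R$ with a minimizer $p^*$, and a run of length $N$ with $\mu_k=\mu$ and $d(p_0,p^*)\le R$, such that
\[
\|v_k\|\ge\frac{\zeta^k\mu R}{2(1-\sigma^2)\sqrt N}\qquad(0\le k<N).
\]
Moreover, each $\partial\Sep_k$ is totally geodesic, and $f$ is smooth near each $q_k$.
\end{theorem}

The construction has two stages. In dimension three, we produce a long chain of projections along which a convex function has subgradients that are arbitrarily large compared with its values. We then place this chain on a cone. There, $N$ tangential steps of length about $R/\sqrt N$ reduce the distance to the apex by only a constant factor. The first stage is the following proposition, proved in the appendices.

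\begin{proposition}\label{prop:config}
Let $N\ge1$, $\alpha\in(\pi/4,\pi/2)$, $\nu\in(0,\cot\alpha)$ and $D_0,\varepsilon>0$, and put
\[
D_{k+1}=(\cos^2\alpha+\nu\sin\alpha\cos\alpha)D_k.
\]
There are constants $m,\bar m>0$ with the following property. For every $T\ge1$, there exist a three-dimensional Hadamard manifold $\Sigma$, points $x_0,\dots,x_N,z_0,\dots,z_N\in\Sigma$ and, for each $k<N$, a unit vector $n_k\in T_{x_k}\Sigma$ and a convex function $\varphi_k\colon\Sigma\to\R$, such that:
\begin{enumerate}[label=(\roman*)]
\item $H_k=\exp_{x_k}(n_k^\perp)$ is totally geodesic, and $z_{k+1}=\Proj_{\Sep_{x_k,n_k}}(z_k)$;
\item $d(x_k,z_k)$ is within $\varepsilon$ of $D_k$, while $\ip{n_k}{\log_{x_k}z_k}$ and $d(z_k,z_{k+1})$ are within $\varepsilon$ of $D_k\sin\alpha$;
\item $\lambda n_k\in\partial\varphi_k(x_k)$ for all $\lambda\in[1,T]$;
\item $\varphi_k(x_k)=0$ and $\varphi_k(x_i)\le-m$ for $i>k$; also $\varphi_k(x_i)\le\bar m$ and $d(x_i,x_k)\le\bar m$ for all $i$.
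\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The number $T$ in Proposition~\ref{prop:config} will be chosen last. All constants fixed before it are independent of $T$.

\medskip\noindent\emph{Step 1: the parameters.}
Let $c_0=\max\{c,1/\sqrt2\}$, so that $\zeta=2(1-c_0^2)$. Let $D_0=1/(c_0\sqrt N)\le\sqrt2$. Write $\theta_k=d(x_k,z_k)$ and $\theta_k'=d(z_k,z_{k+1})\le\theta_k$.

As $\alpha\downarrow\arcsin c_0$, $\nu\uparrow\cot\alpha$ and $\varepsilon\downarrow0$, these numbers tend to $\zeta^kD_0$ and $\zeta^k/\sqrt N$, uniformly in $T$. For $k<N$,
\[
\frac{\sin(\zeta^kD_0)}{\zeta^kD_0}\ge1-\frac1{3N},\qquad\prod_{i<k}\cos\frac{\zeta^i}{\sqrt N}\ge e^{-1/2}.
\]
The product is empty if $N=1$, and $\frac56e^{-1/2}>0.505$. Since $\sin\alpha>c_0$, we can therefore fix $\alpha$, $\nu$ and then $\varepsilon$ so that, for all $k<N$,
\begin{equation}\label{eq:choice}
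0<\theta_k\le\tfrac32,\qquad\ip{n_k}{\log_{x_k}z_k}\ge c_0\theta_k,\qquad\sin\theta_k\prod_{i<k}\cos\theta_i'\ge0.505\,\zeta^kD_0.
\end{equation}

\medskip\noindent\emph{Step 2: the manifold and the iterates.}
Put $r_0=0.995R$, $r_{k+1}=r_k\cos\theta_k'$ and $\bar r_k=r_k\cos\theta_k$. Fix $r_*>0$ with $r_*<r_0\cos^N(3/2)$ and $r_*(\bar m+2)\le0.005R$. Let $G\colon\R\to(0,\infty)$ be smooth and convex, constant on $(-\infty,0]$, and equal to $r$ for $r\ge r_*$. Define
\[
\M=\R\times\Sigma,\qquad\text{with the metric}\quad dr^2+G(r)^2\ip\cdot\cdot_\Sigma.
\]
Since $G$ is positive and convex and $\Sigma$ is a Hadamard manifold, so is $\M$. Moreover, $\R\times\Sigma'$ is totally geodesic whenever $\Sigma'\subset\Sigma$ is totally geodesic; see \cite[Section~7]{BO}. In particular, over each geodesic line of $\Sigma$ lies a totally geodesic surface with metric $dr^2+G^2d\theta^2$. For $r\ge r_*$, this is the Euclidean metric in polar coordinates. Set
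\[
p_k=(r_k,z_k),\qquad q_k=(\bar r_k,x_k),\qquad p^*=(r_*,x_N).
\]
Then $d(p_0,p^*)\le r_0+r_*\,d(z_0,x_N)\le R$.

In the surface over the line through $x_k$ and $z_k$, the segment $[q_k,p_k]$ is a Euclidean segment tangent to the circle $r=\bar r_k$ at $q_k$. Hence $\log_{q_k}p_k$ is a positive multiple of $(0,\log_{x_k}z_k)$, of length $r_k\sin\theta_k$. Let $v_k$ be the positive multiple of $(0,n_k)$ with
\[
\|v_k\|=\frac{c_0}{c^2}\,\mu r_k\sin\theta_k.
\]
By \eqref{eq:choice}, $\|v_k\|$ satisfies the asserted lower bound, and the angle between $v_k$ and $\log_{q_k}p_k$ has cosine at least $c_0$. Consequently,
\[
\|\mu\log_{q_k}p_k-v_k\|^2-\sigma^2\|v_k\|^2\le\mu^2d^2(q_k,p_k)\Bigl(1-\frac{c_0^2}{c^2}\Bigr)\le0,
\]
which implies \eqref{eq:error}.

The hypersurface $\R\times H_k$ is complete and totally geodesic, and it is normal to $v_k$ at $q_k$. It therefore equals $\partial\Sep_k$, and $\Sep_k$ is convex. In the surface over the line through $z_k$ and $z_{k+1}$, the segment $[p_k,p_{k+1}]$ is tangent to the circle $r=r_{k+1}$ at $p_{k+1}$. Since $[z_k,z_{k+1}]\perp H_k$, this segment meets $\R\times H_k$ orthogonally. Thus $p_{k+1}=\Proj_{\Sep_k}(p_k)$.

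\medskip\noindent\emph{Step 3: convex functions without a radial derivative.}
Let $B_0=R\sup(G'/G)<\infty$. For $B>0$, define
\[
F_k(r,x)=A_k(r)\exp\Bigl(B\varphi_k(x)+\frac{B_0}2d^2(x,x_k)\Bigr),\qquad A_k(r)=\frac{G(r)}{\bar r_k}\exp\Bigl(-\int_{\bar r_k}^r\frac{\bar r_k}{G(s)^2}\,ds\Bigr).
\]
We claim that $F_k$ is convex. Every geodesic of $\M$ lies in one of the surfaces described in Step~2. On such a surface $F_k=A_k(r)e^{\psi(\theta)}$, where $\psi$ is $B_0$-strongly convex. By mollification, we may assume that $\psi$ is smooth and $\psi''\ge B_0$. The Hessian of a function $F$ has entries $F_{rr}$, $F_{r\theta}-(G'/G)F_\theta$ and $F_{\theta\theta}+GG'F_r$. With $j=-\bar r_k/G^2$, we obtain
\[
\frac{\operatorname{Hess}F_k}{F_k}=\begin{pmatrix}j^2&j\psi'\\ j\psi'&(\psi')^2\end{pmatrix}+\begin{pmatrix}G''/G&0\\0&\psi''+(G')^2-\bar r_kG'/G\end{pmatrix}.
\]
Both matrices are positive semidefinite, which proves the claim.

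We have $A_k(\bar r_k)=1$ and $A_k'(\bar r_k)=0$. By Proposition~\ref{prop:config}(iii), for $\lambda\in[1,T]$ the function $A_k(r)\exp(B\lambda\ip{n_k}{\log_{x_k}x})$ is a smooth minorant of $F_k$ that touches it at $q_k$. Therefore
\begin{equation}\label{eq:subgradF}
F_k(q_k)=1\qquad\text{and}\qquad\frac{B\lambda}{\bar r_k}\,\frac{v_k}{\|v_k\|}\in\partial F_k(q_k)\quad\text{for all }\lambda\in[1,T].
\end{equation}

\medskip\noindent\emph{Step 4: the objective.}
Write $q_N=p^*$. On $[r_*,R]$ we have $A_k\le(R/r_*)e^{R/r_*}$. By Proposition~\ref{prop:config}(iv), we can fix $B$, and then $\Gamma\ge1$, independently of $T$, so that
\[
F_k(q_i)<\tfrac12\quad\text{for }i>k,\qquad F_k(q_i)\le\Gamma\quad\text{for all }i.
\]
Let $g_k=\omega_k(F_k-\frac12)$ with $\omega_k=\omega_0(2\Gamma)^{-k}>0$. Then $g_k(p^*)<0$ and $g_k(q_k)=\omega_k/2$. Furthermore, $g_i(q_k)<0$ for $i<k$, and $g_i(q_k)<\omega_i\Gamma\le\omega_k/2$ for $i>k$.

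The products $\bar r_k\|v_k\|$ lie between positive constants independent of $T$. Choose $\omega_0$ so small that $\lambda_k:=\bar r_k\|v_k\|/(B\omega_k)\ge1$ for all $k$. Then choose $T$ so large that $\lambda_k\le T$ for all $k$. By \eqref{eq:subgradF}, $v_k\in\partial g_k(q_k)$. Lemma~\ref{lem:tools}(iii) now provides $f$.
\end{proof}

\begin{remark}
Since $\partial f(q_k)=\{v_k\}$, the point $q_k$ is not $\epsilon$-critical for any $\epsilon<\|v_k\|$. Returning $p_k$ instead does not help. Indeed, $f(p_k)-f(q_k)\ge c_0\|v_k\|d(q_k,p_k)$ for $k<N$, so every subgradient at $p_k$ has norm at least $\|v_k\|/\sqrt2$. Taking a product with a Euclidean space extends the theorem to every dimension at least four.
\end{remark}

Let $W_N(\sigma)$ be the supremum of $\min_{k<N}\|v_k\|/(\mu\,d(p_0,p^*))$ over all Hadamard manifolds, all convex functions with a minimizer $p^*$, and all runs of length $N$ with a constant parameter $\mu$.

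\begin{corollary}\label{cor:main}
For every $N\ge1$,
\begin{align*}
\frac1N\le W_N(\sigma)&\le\frac{20}{\sqrt{1-2\sigma^2}\,N}&&\text{if }0\le\sigma<1/\sqrt2,\\
\frac1{4(1-\sigma)\sqrt N}\le W_N(\sigma)&\le\frac1{(1-\sigma)\sqrt N}&&\text{if }1/\sqrt2\le\sigma<1.
\end{align*}
In the first case, we also have $\sup_NNW_N(\sigma)\ge1/(6\sqrt{1-2\sigma^2})$.
\end{corollary}

\begin{proof}
The upper bounds are Theorem~\ref{thm:small} and \eqref{eq:LSV}. Exact steps for $f(x)=|x|/N$ on $\R$, with $p_0=\mu=1$, give $W_N(\sigma)\ge1/N$. Theorem~\ref{thm:lower} gives the other lower bound. For the last assertion we may assume that $\sigma>0$. Take $N=\lceil1/(2(1-2\sigma^2))\rceil$. Then $\zeta^{N-1}\ge1/2$ by Bernoulli's inequality, and Theorem~\ref{thm:lower} yields $NW_N(\sigma)\ge\sqrt N/4$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For runs with convex separating sets and a constant proximal parameter, the worst-case stationarity complexity of IHPPM over all Hadamard manifolds is $\Theta(\epsilon^{-1})$ for $\sigma<1/\sqrt2$ and $\Theta(\epsilon^{-2})$ for $\sigma\ge1/\sqrt2$. In the second range, the estimate of \cite{LSV} can be improved by at most a factor of $4$ without further geometric information. On surfaces and in constant curvature, the transition does not occur. We have not determined what happens for $\sigma\ge1/\sqrt2$ in dimension three, or under a fixed lower curvature bound; our construction provides no such bound uniformly in $N$.

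\appendix

\section{A Hadamard Surface Made of Cones}\label{app:surface}

We first describe the building block. For $\Theta>2\pi$, equip the plane with a metric $dr^2+J(r)^2d\phi^2$. Here $J$ is smooth and convex, equals $r$ near $0$, and is affine with slope $\Theta/(2\pi)$ for large $r$. After rescaling, we obtain for each $a>0$ a Hadamard surface $Q(\Theta,a)$ with the following description. Outside a closed disc of diameter $\mathcal O(a)$, it is the flat cone
\[
d\rho^2+\rho^2d\theta^2,\qquad\rho>a,\quad\theta\in\R/\Theta\mathbb Z.
\]
Two rays whose angles differ by $\Theta/2$ extend through the center to form a geodesic. For $b>a$, the set
\[
E(\theta_0,b)=\{|\theta-\theta_0|<\pi/2,\ \rho\cos(\theta-\theta_0)>b\}
\]
is a flat open half-plane bounded by a geodesic.

We will glue finitely many nonpositively curved pieces in a chain, by isometries of totally geodesic boundary lines or planes near which the pieces are flat. The resulting metric is smooth, complete and nonpositively curved. The resulting manifold is simply connected, and hence it is a Hadamard manifold.

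Fix the data of Proposition~\ref{prop:config}. For small $\beta>0$ and $t\in(0,1]$, put
\[
L_k=D_k\sin\alpha\cos\alpha,\qquad b_k=\tfrac12L_k\sin\beta,\qquad\eta=\beta^2,\qquad a=t\eta/8.
\]
From now on, the constants in $\mathcal O(\cdot)$ depend only on $N,\alpha,\nu,D_0$. In particular, they do not depend on $t$.

For $0\le k\le N$, let $Q_k$ be a copy of $Q(4\pi,a)$ with center $o_k$. Remove from it $E(\pi/2,b_k)$ if $k<N$, and $E(-\pi/2-2\beta,b_{k-1})$ if $k>0$. The \emph{outgoing} ray $\theta=\pi-\beta$ meets the first boundary line at $\rho=L_k/2$. The \emph{incoming} ray $\theta=-\pi-\beta$ meets the second at $\rho=L_{k-1}/2$. Both intersections have angle $\beta$, and the two rays form a geodesic through $o_k$.

Glue the first boundary line of $Q_k$ to the second boundary line of $Q_{k+1}$ so that these geodesics join smoothly. We obtain a Hadamard surface $Y$ in which $o_0,\dots,o_N$ lie in this order on one geodesic $\gamma$. Each $Q_k$ is convex, both in $Y$ and in $Q(4\pi,a)$.

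On the part of $Q_k$ where $0<\theta<\pi$ and $\rho\sin\theta>a$, we use the Cartesian coordinates
\[
s=\eta-\rho\cos\theta,\qquad h=4a-\rho\sin\theta.
\]
Let $y_k$ be their origin, and let $e_k=\partial_s$ and $n_k=\partial_h$ at $y_k$. The line $\ell_k=\{h=0\}$ is a geodesic. It bounds the flat strip $V_k=\{0\le h\le2a\}$, and these strips are pairwise disjoint. Finally, define
\[
K=\bigl\{y\in Y:\ \ip{n_k-te_k}{\log_{y_k}y}\le0\ \text{ and }\ \ip{e_k}{\log_{y_k}y}\ge0\ \text{ for all }k<N\bigr\}.
\]
This set is closed, and it is convex by (H4).

\begin{lemma}\label{lem:surface}
For all sufficiently small $\beta$ and all $t\in(0,1]$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item For $k<i\le N$, $d(y_k,y_i)=L_k+\dots+L_{i-1}+\mathcal O(\eta)$ and $d(y_i,[y_k,y_N])=\mathcal O(\eta)$.
\item For $k<i\le N$, the unit vector at $y_k$ pointing to $y_i$ is $\cos\beta\,e_k-\sin\beta\,n_k+\mathcal O(\eta)$.
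\item The points $y_0,\dots,y_N$ belong to $K$.
\item For $k<N$, the point $(L_k,0)$ of $V_k$ is joined to the point $(0,2a)$ of $V_{k+1}$ by a path of length $\mathcal O(\beta)$ that avoids the interiors of all the strips.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $d(y_k,o_k)=\mathcal O(\eta)$ and $d(o_k,o_{k+1})=L_k+\mathcal O(\eta)$. By (H2), corresponding points of $[y_k,y_i]$ and $[o_k,o_i]\subset\gamma$ are within $\mathcal O(\eta)$ of each other, for any $i$ and $k$. This proves (i).

(ii) Let $y'$ be the point of the outgoing ray of $Q_k$ with $\rho=L_k/4$. The Cartesian coordinates give $\log_{y_k}y'=\frac14L_k(\cos\beta\,e_k-\sin\beta\,n_k)+\mathcal O(\eta)$. The segment $[y_k,y_i]$ passes within $\mathcal O(\eta)$ of $y'$, so the claim follows from (H1).

(iii) Fix $k<N$. For $i\ge k$, the point $y_i$ satisfies the two inequalities with index $k$, by (ii). Let $i<k$. Then $[y_k,y_i]$ contains a point $y\in Q_k$ within $\mathcal O(\eta)$ of the point of the incoming ray with $\rho=L_{k-1}/4$. Its angular coordinate is $-\pi-\beta+\mathcal O(\eta)\in(-2\pi,-\pi)$.

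Now work in the full surface $Q(4\pi,a)$. Since $t\eta=8a$, the sets on which the two inequalities fail are the half-planes
\[
E\Bigl(-\frac\pi2+\arctan t,\ \frac{4a}{\sqrt{1+t^2}}\Bigr)\qquad\text{and}\qquad E(0,\eta).
\]
Indeed, their boundary lines pass through $y_k$, with inward normals $n_k-te_k$ and $-e_k$. Both half-planes lie in $\{|\theta|<\pi\}$, so neither contains $y$. The segment $[y_k,y]$ lies in $Q_k$, and $\log_{y_k}y_i$ is a positive multiple of $\log_{y_k}y$. Hence $y_i$ satisfies both inequalities in $Y$.

(iv) The coordinates $(s,h)$ of $Q_k$ extend across the seam to the flat strip of $Q_{k+1}$ consisting of the points at distance less than $b_k-a$ from the seam. In these coordinates, $\gamma$ follows the straight line through $(\eta,4a)$ with direction $(\cos\beta,-\sin\beta)$. Consider the point of the incoming ray of $Q_{k+1}$ with $\rho=2a/\sin\beta=\mathcal O(\beta)$. It lies in this strip, and it is within $\mathcal O(\beta)$ of both $(L_k,0)$ and $o_{k+1}$. So the two points in (iv) are at distance $\mathcal O(\beta)$. The segment joining them stays in the convex region between $\ell_k$ and the line $\{h=2a\}$ of $V_{k+1}$.
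\end{proof}

\section{Proof of Proposition~\ref{prop:config}}\label{app:three}

We start from $Y\times\R$, with last coordinate $\xi$. Put $\xi_k=\nu\,d(y_0,y_k)$ and $x_k=(y_k,\xi_k)$. Let $C$ be the intersection of
\[
\{(y,\xi):y\in K,\ \xi\ge\nu\,d(y_0,y)\}
\]
with a closed ball containing all the $x_k$. Then $C$ is compact and convex, and it contains all the $x_k$ by Lemma~\ref{lem:surface}(iii). We will open a right-angled wedge in each slab $V_k\times\R$, along an oblique axis and away from $C$.

\medskip\noindent\emph{Step 1: the manifold.}
For $k<N$, introduce on $V_k\times\R$ the orthonormal coordinates $(X,h,U)$, where
\[
s=-X\cos\alpha+U\sin\alpha,\qquad\xi-\xi_k=-X\sin\alpha-U\cos\alpha.
\]
The slab is the product of the strip $\{(X,h):0\le h\le2a\}$ with the $U$-axis, and $x_k$ is the origin.

Let $Z$ be $Q(5\pi/2,a/2)$ with $E(0,a)$ and $E(\pi,a)$ removed. For $-\pi<\theta<3\pi/2$, the functions
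\[
X=-a-\rho\sin\theta,\qquad h=a-\rho\cos\theta
\]
are local Cartesian coordinates on $Z$. The two boundary lines have $h=0$ and $h=2a$, and each is parametrized by $X$. The following properties are read off from these formulas.
\begin{enumerate}[label=(Z\arabic*)]
\item Let $\Omega=\{X\ge-3a/2,\ |h-a|\le a/2\}$. The strip minus $\Omega$ is identified isometrically with an open subset of $Z$. This subset lies in $-\pi/2<\theta<3\pi/2$ and contains both boundary lines.
\item In the range $-\pi<\theta<0$, the surface $Z$ contains the entire flat quadrant $\{X\ge0,\ h\ge0\}$.
\item For $l>2a$, the point $(0,l)$ of this quadrant is within $\mathcal O(a)$ of the point with $X=l$ on the boundary line $h=2a$. Indeed, both are within $\mathcal O(a)$ of the point $\rho=l$ on the ray $\theta=-\pi\equiv3\pi/2$.
\end{enumerate}
Let $\Sigma$ be obtained from $Y\times\R$ by replacing each slab $V_k\times\R$, $k<N$, with $Z\times\R$. The boundary planes are matched through the coordinates $(X,U)$. Then $\Sigma$ is a Hadamard manifold. The plane $H_k=\ell_k\times\R$ is complete and totally geodesic, with unit normal $n_k$ at $x_k$. Thus $H_k=\exp_{x_k}(n_k^\perp)$.

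\medskip\noindent\emph{Step 2: the projections.}
Write $\Proj_k$ for the projection onto $\Sep_{x_k,n_k}$. In the product of the $k$th quadrant (Z2) with $\R$, let $\tilde z_k$ be the point
\[
(X,h,U)=(0,\ D_k\sin\alpha,\ D_k\cos\alpha).
\]
This region is flat, so
\begin{equation}\label{eq:ideal}
\log_{x_k}\tilde z_k=D_k(\sin\alpha\,n_k+\cos\alpha\,\partial_U),\qquad\Proj_k(\tilde z_k)=(0,0,D_k\cos\alpha).
\end{equation}
In the coordinates $(s,h,\xi)$, the last point is $(L_k,0,\xi_k-D_k\cos^2\alpha)$. By (Z3), $\tilde z_k$ is within $\mathcal O(a)$ of the boundary point $(X,h,U)=(D_k\sin\alpha,2a,D_k\cos\alpha)$. In the coordinates $(s,h,\xi)$, this point is $(0,2a,\xi_k-D_k)$.

By Lemma~\ref{lem:surface}(i), $\xi_{k+1}=\xi_k+\nu L_k+\mathcal O(\eta)$. The definition of $D_{k+1}$ then gives
\[
\xi_{k+1}-D_{k+1}=\xi_k-D_k\cos^2\alpha+\mathcal O(\eta).
\]
The path in Lemma~\ref{lem:surface}(iv) is unaffected by the replacement of the slabs. Hence $d(\Proj_k(\tilde z_k),\tilde z_{k+1})=\mathcal O(\beta)$ in $\Sigma$ for $k<N-1$.

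Define $z_0=\tilde z_0$ and $z_{k+1}=\Proj_k(z_k)$, so that assertion (i) holds. Since projections are nonexpansive, $d(z_k,\tilde z_k)=\mathcal O(\beta)$ for all $k<N$. By \eqref{eq:ideal}, (H1) and (H3), assertion (ii) holds for all sufficiently small $\beta$, uniformly in $t$.

\medskip\noindent\emph{Step 3: the wedges avoid $C$.}
Since $\nu<\cot\alpha$, all sufficiently small $t$ satisfy
\begin{equation}\label{eq:t}
\cos\alpha-\nu\sqrt{1+t^2}\,\sin\alpha>3t\qquad\text{and}\qquad tT\le\beta/6.
\end{equation}
Consider a point of $C$ in the original slab $V_k\times\R$ with $h\ge a/2$. The definition of $K$ gives $s\ge h/t\ge a/(2t)$. The definition of $C$ gives
\[
\xi-\xi_k\ge-\nu\sqrt{s^2+h^2}\ge-\nu s\sqrt{1+t^2}.
\]
By \eqref{eq:t}, it follows that $X=-s\cos\alpha-(\xi-\xi_k)\sin\alpha<-3ts\le-3a/2$. So $C$ avoids $\Omega\times\R$ in every slab.

By (Z1), a neighborhood of $C$ in $Y\times\R$ is therefore identified with an open subset of $\Sigma$ carrying the same Riemannian metric. Geodesic segments in $C$ remain geodesics in $\Sigma$. Hence $C$ is convex in $\Sigma$, and distances between its points are unchanged.

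\medskip\noindent\emph{Step 4: the functions.}
Put $b=\beta/6$. For $k<N$, consider the convex function on $Y\times\R$ given by
\[
\varphi_k(y,\xi)=2\,d(y,[y_k,y_N])+2b\bigl(d(y,y_N)-d(y_k,y_N)\bigr)+T\,d(y,K).
\]
By Step~3 and Lemma~\ref{lem:tools}(ii), it agrees near $C$ with a convex function on $\Sigma$. It therefore suffices to check (iii) and (iv) in $Y\times\R$.

Let $u$ be the unit vector at $y_k$ pointing to $y_N$. By Lemma~\ref{lem:surface}(ii), $\ip{n_k}u\le-3b$ for small $\beta$. The vector $\tilde n=\frac12(n_k+be_k)+bu$ then satisfies $\|\tilde n\|\le1$ and $\ip{\tilde n}u\le0$. By Lemma~\ref{lem:tools}(i), the sum of the first two terms of $\varphi_k$ has the subgradient
\[
2\tilde n-2bu=n_k+be_k
\]
at $x_k$. For $\lambda\in[1,T]$, the vector $(\lambda-1)n_k-be_k$ has norm at most $T$. By \eqref{eq:t}, it is a nonnegative combination of $n_k-te_k$ and $-e_k$. Lemma~\ref{lem:tools}(i) shows that it is a subgradient of the third term. Adding the two subgradients gives $\lambda n_k\in\partial\varphi_k(x_k)$, which is (iii).

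The third term of $\varphi_k$ vanishes at every $x_i$, and $\varphi_k(x_k)=0$. For $i>k$ and small $\beta$, Lemma~\ref{lem:surface}(i) gives
\[
\varphi_k(x_i)=-\frac\beta3(L_k+\dots+L_{i-1})+\mathcal O(\beta^2)\le-m,\qquad m:=\frac\beta4\min_{j<N}L_j.
\]
The same lemma bounds all $\varphi_k(x_i)$ and $d(x_i,x_k)$ by a constant $\bar m$ independent of $t$ and $T$. This proves (iv).

Every smallness requirement on $\beta$ was independent of $t$ and $T$. We may thus fix $\beta$, $m$ and $\bar m$ first, and then, for each $T$, choose $t$ satisfying \eqref{eq:t}. This completes the proof of Proposition~\ref{prop:config}.\qed

\begin{thebibliography}{99}

\bibitem{Bacak} M. Ba\v c\'ak. \emph{Convex Analysis and Optimization in Hadamard Spaces}. De Gruyter, Berlin, 2014.

\bibitem{BO} R. L. Bishop and B. O'Neill. Manifolds of negative curvature. \emph{Trans. Amer. Math. Soc.}, 145:1--49, 1969.

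\bibitem{Cri} C. Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815, 2026.

\bibitem{CB} C. Criscitiello and N. Boumal. Curvature and complexity: Better lower bounds for geodesically convex optimization. arXiv:2306.02959, 2023.

\bibitem{CK} C. B. Croke and B. Kleiner. Spaces with nonpositive curvature and their ideal boundaries. \emph{Topology}, 39:549--556, 2000.

\bibitem{DFLU} R. D\'iaz Mill\'an, O. P. Ferreira, M. S. Louzeiro, and J. Ugon. A Busemann hybrid projection-proximal point algorithm for optimization problems on Hadamard manifolds. arXiv:2603.00005, 2026.

\bibitem{FO} O. P. Ferreira and P. R. Oliveira. Proximal point algorithm on Riemannian manifolds. \emph{Optimization}, 51:257--270, 2002.

\bibitem{GY} G. Gu and J. Yang. Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. \emph{SIAM J. Optim.}, 30:1905--1921, 2020.

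\bibitem{Guler} O. G\"uler. On the convergence of the proximal point algorithm for convex minimization. \emph{SIAM J. Control Optim.}, 29:403--419, 1991.

\bibitem{LSV} M. S. Louzeiro, R. Serra, and S. Vieira. Inexact proximal method on Hadamard manifolds. arXiv:2611.26873, 2026.

\bibitem{MS} R. D. C. Monteiro and B. F. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. \emph{SIAM J. Optim.}, 20:2755--2787, 2010.

\bibitem{SS} M. V. Solodov and B. F. Svaiter. A hybrid projection-proximal point algorithm. \emph{J. Convex Anal.}, 6:59--70, 1999.

\bibitem{Wu} W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Geodesically convex optimization in hyperbolic space: Matching lower bounds. arXiv:2610.12184, 2026.

\end{thebibliography}

\end{document}
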